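# HOW MANY NOISE SCALES DOES A LEAST-SQUARES SCORE LEARNER NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayesian nonparametric diffusion models learn a mean-one distribution over noise scales by minimizing the score risk of a learner trained on $m$ samples. In computation, this distribution is truncated to a few atoms. We determine how much removing the truncation can improve the risk of weighted least-squares score learners with $p$ fixed features and a fixed offset. The results concern the worst case over uniformly regular learners as $m\to\infty$, and they hold for every compactly supported data distribution other than a point mass. The ratio between the best risk with $k$ atoms and the best unrestricted risk is bounded exactly when $k\ge p+2$. It equals one exactly when $k\ge k_\star=p(p+1)/2+2$. Between these thresholds, the ratio exceeds one by at most a constant times $\frac{p}{k-p}(1-k/k_\star)$, and this order is attained once $k\ge p+p^{3/4}$. If also $k\le p^2/\log^4p$, the excess is $(1+o(1))\,p/(k-p)$ as $p\to\infty$. The proofs combine an atom-deletion inequality for the nonconvex risk with a construction that realizes arbitrary finite design problems by denoising score matching.

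## 1 INTRODUCTION

The noise used to corrupt the data determines the regression problem that a diffusion model solves (Vincent, 2011; Song et al., 2021), and non-Gaussian noise can be advantageous (Pandey et al., 2025). Anonymous (2027) proposes to learn the noise law. Each forward trajectory receives a scale $\Lambda\sim G$ with $\mathbb E\Lambda=1$, and $G$ receives a Bayesian nonparametric (BNP) prior. Under suitable conditions, the generalized posterior concentrates on the laws that minimize the expected score risk $\mathfrak R_m(G)$ after training on $m$ samples.

However, that analysis does not say how complex a minimizer must be. The experiments use four atoms, and the discussion names the restricted family of laws as a limitation. The closest structural result is due to Ambrogioni et al. (2026). They optimize the time-sampling schedule of a well-specified model with $p$ parameters, keeping the evaluation weights fixed, and use Carathéodory's theorem to find an optimum with at most $p(p+1)+1$ atoms. Such counts are classical in experimental design (Pukelsheim, 2006). They leave open whether the atoms are needed and what is lost by using fewer.

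We therefore study the ratio

$$\frac{\inf\{\mathfrak R_m(G): G\text{ has at most }k\text{ atoms}\}}{\inf_G\mathfrak R_m(G)}$$

for the weighted least-squares learner analyzed by Anonymous (2027). It measures the largest improvement that any richer prior over scales can offer on the best law of a $k$-atom family.

Two difficulties separate this problem from standard sparse design. First, $G$ governs both training and evaluation. The resulting criterion is nonconvex, and its argument must satisfy an exact mean constraint. Subset-selection bounds for the convex A-criterion (de Hoog & Mattheij, 2007; Avron & Boutsidis, 2013) do not cover it. Second, the atoms may carry arbitrary real weights. Nikolov et al. (2019) prove an exact gap of $k/(k-p+1)$ for A-optimal design with weights that are multiples of $1/k$, but an integrality gap gives no lower bound for free weights. Bounds for weighted spectral sparsifiers (Batson et al., 2012; Srivastava & Trevisan, 2018) concern extreme eigenvalues and have the different order $\sqrt{p/k}$.

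We address the first difficulty by adapting the greedy deletion of de Hoog and Mattheij. Reoptimizing the weights after each deletion cancels the first-order change in risk. We address the second by revealing the atoms of a random example in decreasing order of weight, which gives concentration simultaneously over all supports and weights.

We make three contributions. (1) We show that the worst-case ratio equals that of a finite design problem and is the same for all nondegenerate compactly supported data distributions. (2) We find the exact numbers of atoms required for bounded loss and for no loss. (3) We determine the order of the loss between these thresholds when $k\ge p+p^{3/4}$, and its leading constant when also $k\le p^2/\log^4p$.

## 2 TRUNCATED PERTURBATION LEARNING

### 2.1 Latent-Scale Score Regression

Fix $0<\tau<T$, a continuous positive function $g$ on $[0,T]$, and a continuous positive density $\rho$ on $[\tau,T]$. Let $\mathcal S\subset(0,\infty)$ be a compact interval with $1$ in its interior. Write $\mathcal G$ for the mean-one laws on $\mathcal S$, and $\mathcal G_k$ for those supported on at most $k$ points.

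Draw $X_0\sim P_0$ on $\mathbb R^d$, $Z\sim\mathcal N(0,I_d)$, $\mathsf T\sim\rho$ and $\Lambda\sim G$ independently. With $a_t=\exp\{-\frac12\int_0^tg^2\}$ and $v_t=1-a_t^2$, the input, target and weight of denoising score matching are

$$\mathsf Z=\big(a_{\mathsf T}X_0+\sqrt{\Lambda v_{\mathsf T}}\,Z,\ \mathsf T,\ \Lambda\big),\qquad Y=-\frac{Z}{\sqrt{\Lambda v_{\mathsf T}}},\qquad \varpi=\frac{\Lambda g(\mathsf T)^2}{2\rho(\mathsf T)}.$$

The exact score is $S^\star(\mathsf Z)=\mathbb E[Y\mid\mathsf Z]$, and we put $\xi=Y-S^\star$. The score risk of a function $s$ is

$$\mathcal R(G,s)=\mathbb E_G\big[\varpi\|s-S^\star\|^2\big].$$

This is the corrected criterion of Anonymous (2027). We write $\mathbb E_\lambda$ for expectation at a fixed scale $\lambda$.

### 2.2 Least-Squares Learners

A learner is a pair $(s_0,\phi)$, consisting of an offset $s_0(\mathsf Z)\in\mathbb R^d$ and features $\phi(\mathsf Z)\in\mathbb R^p$. It fits $s_\Theta=s_0+\Theta\phi$, with $\Theta\in\mathbb R^{d\times p}$, to $m$ independent samples by minimizing

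$$\sum_{i=1}^m\varpi_i\|s_\Theta(\mathsf Z_i)-Y_i\|^2+\|\Theta\|_F^2.$$

Its finite-resource risk is $\mathfrak R_m(G)=\mathbb E\,\mathcal R(G,s_{\widehat\Theta})$. The penalty keeps this expectation finite and does not affect its leading order. In Anonymous (2027), Theorem 3.4 uses $s_0=0$, while the synthetic experiment uses a nonzero offset and $p=1$.

Define

$$\Sigma_\lambda=\mathbb E_\lambda[\varpi\phi\phi^\top],\qquad V_\lambda=\mathbb E_\lambda[\varpi^2\|\xi\|^2\phi\phi^\top],\qquad \mathcal E(G)=\min_\Theta\mathcal R(G,s_\Theta),$$

and let $\Sigma_G,V_G$ be the averages of $\Sigma_\lambda,V_\lambda$ under $G$. A learner is *$L$-regular* if, for every $\lambda\in\mathcal S$,

$$\mathbb E_\lambda\big[\|\phi\|^{16}+\|s_0\|^{16}\big]\le L,\qquad \Sigma_\lambda\succeq I/L,\qquad V_\lambda\succeq I/L.$$

### 2.3 The Price of Truncation

The price of truncation to $k$ atoms is

$$\Gamma(p,k)=\sup_L\ \limsup_{m\to\infty}\ \sup_{L\text{-regular }(s_0,\phi)}\ \frac{\inf_{G\in\mathcal G_k}\mathfrak R_m(G)}{\inf_{G\in\mathcal G}\mathfrak R_m(G)}.$$

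Both the locations and the weights of the $k$ atoms are optimized. The learner may depend on $m$, so the definition includes the regime in which approximation and estimation errors are comparable.

## 3 THEORETICAL GUARANTEES

We begin with the population risk, for which truncation is harmless. We then reduce the finite-resource problem to a finite design problem and state the main bounds. In Theorems 3.2–3.4, **$P_0$ is compactly supported and is not a point mass**. Only the lower bounds use this assumption.

### 3.1 Population Risk

**Proposition 3.1 (Two atoms suffice in the population).** *For every score class $\mathcal F$,*

$$\inf_{G\in\mathcal G_2}\inf_{s\in\mathcal F}\mathcal R(G,s)=\inf_{G\in\mathcal G}\inf_{s\in\mathcal F}\mathcal R(G,s).$$

This is an instance of the extreme-point principle for moment sets (Winkler, 1988), and it is consistent with the two-atom synthetic optimum reported by Anonymous (2027). For least squares, any benefit of a third atom must therefore involve estimation error. Appendix A includes the short proof.

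### 3.2 Reduction to Finite Designs

A *table* is a finite list $(\lambda_i,A_i,B_i,b_i)$ of distinct scales $\lambda_i\in\mathcal S$, positive definite $p\times p$ matrices $A_i,B_i$, and numbers $b_i\ge0$. A probability vector $w$ is *feasible* if $\sum_iw_i\lambda_i=1$. We consider only tables that have a feasible vector. Put

$$\Phi(w)=\sum_iw_ib_i+\operatorname{tr}\big[A(w)^{-1}B(w)\big],\qquad A(w)=\sum_iw_iA_i,\quad B(w)=\sum_iw_iB_i.$$

Let $\Phi_\infty$ be the minimum over feasible vectors. Let $\Phi_k$ be the minimum over those with at most $k$ nonzero entries, with $\min\emptyset=\infty$.

**Theorem 3.2 (Equivalence with finite designs).** *For all $p,k\ge1$,*

$$\Gamma(p,k)=\sup_{\text{tables}}\Phi_k/\Phi_\infty.$$

*In particular, $\Gamma(p,k)$ does not depend on $P_0$, $d$, $\mathcal S$ or the diffusion schedule.*

The lower bound uses the fact that the variance of the denoising target is positive everywhere but arbitrarily small in some regions. Features placed in these two kinds of region can prescribe $\Sigma_\lambda$ and $V_\lambda$ separately. Appendix A gives the proof. It also shows that, for well-separated binary data, the offset can be replaced by one additional feature.

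### 3.3 Exact Thresholds

Set $k_\star=p(p+1)/2+2$.

**Theorem 3.3 (Bounded loss and no loss).** *For all $p,k\ge1$,*

$$\Gamma(p,k)<\infty\iff k\ge p+2,\qquad\qquad \Gamma(p,k)=1\iff k\ge k_\star.$$

Thus a four-atom truncation is asymptotically lossless for one feature. In the worst case, it loses a bounded factor greater than one for two features and an unbounded factor for three or more. These losses apply to every law in the truncated family, even when the risk is known exactly.

### 3.4 Loss Between the Thresholds

For $p+2\le k\le k_\star$, define

$$z(p,k)=\frac{p}{k-p}\Big(1-\frac{k}{k_\star}\Big).$$

**Theorem 3.4 (Rate and leading constant).** *There are universal constants $c,C>0$ with the following properties.*

1. *If $p+2\le k\le k_\star$, then $\Gamma(p,k)-1\le C\,z(p,k)$.*
2. *If in addition $k\ge p+p^{3/4}$, then $\Gamma(p,k)-1\ge c\,z(p,k)$.*
3. *As $p\to\infty$, uniformly over $p+p^{3/4}\le k\le p^2/\log^4p$,*

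$$\Gamma(p,k)-1=(1+o(1))\,\frac{p}{k-p}.$$

For fixed $\varepsilon>0$ and large $p$, it follows that $(1+1/\varepsilon+o(1))\,p$ scales are necessary and sufficient to guarantee a factor $1+\varepsilon$. Appendix B proves the upper bounds, and Appendix E assembles both theorems.

## 4 CONSTRUCTIONS

**Setup.** By Theorem 3.2, each lower bound needs only a table. In all three tables below, the scales can be placed in any neighborhood of $1$. We write $\mathbf e_i$ for coordinate vectors.

**Every scale is indispensable.** Choose distinct $\lambda_1,\dots,\lambda_p>1$ and $\lambda_0<1$ with $\sum_{i=0}^p(\lambda_i-1)=0$, and set $\lambda_{p+1}=1$. For $0<\delta<1/(p+1)$, take the following table.

| Index | $A_i$ | $B_i$ | $b_i$ |
|---|---|---|---|
| $1\le i\le p$ | $\delta I+\delta^{-1}\mathbf e_i\mathbf e_i^\top$ | $I$ | $1/\delta$ |
| $0$ | $\delta I$ | $I$ | $1/\delta$ |
| $p+1$ | $\delta I$ | $I$ | $0$ |

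Giving weight $\delta$ to each of $0,\dots,p$ and the remainder to $p+1$ shows that $\Phi_\infty\le2p+1$.

Now let $w$ be feasible with at least one zero entry. If $w_i=0$ for some $1\le i\le p$, then $A(w)$ has eigenvalue $\delta$, so $\Phi(w)\ge1/\delta$. Otherwise the mean constraint forces $w_0>0$. Then $w_{p+1}=0$, and again $\Phi(w)\ge1/\delta$. Letting $\delta\to0$ gives

$$\Gamma(p,k)=\infty\qquad(k\le p+1).\tag{1}$$

**One scale per edge.** Let $q=p+1$ and identify $\mathbb R^p$ with $\mathbf 1^\perp\subset\mathbb R^q$. Fix a small $h>0$. Assign to the edges $ab$ of the complete graph on $q$ vertices distinct scales within $h/4$ of $1$, with average $1$, and set

$$A_{ab}=\tfrac12\big[I+p(\mathbf e_a-\mathbf e_b)(\mathbf e_a-\mathbf e_b)^\top\big].$$

Add two atoms at $1\pm h$ with $A_i=I/2$. For every atom, put $B_i=I$ and $b_i=\operatorname{tr}A_i$. This table has exactly $k_\star$ atoms. Appendix C shows that

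$$\Gamma(p,k)-1\ge\frac{1}{60}\cdot\frac pk\Big(1-\frac k{k_\star}\Big)\qquad(p+2\le k\le k_\star).\tag{2}$$

**One scale per random direction.** Draw independent $\mathbf g_1,\dots,\mathbf g_{p^3}\sim\mathcal N(0,I_p)$, and choose $p^3$ distinct scales with average $1$. Set

$$\eta=\Big(\frac{k-p}{k}\Big)^2\log^{-1/4}p,\qquad A_i=(1-\eta)\mathbf g_i\mathbf g_i^\top+\eta I,\qquad B_i=\frac{\operatorname{tr}A_i}{p}I,\qquad b_i=0.$$

Appendix D shows that, with probability tending to one,

$$\frac{\Phi_k}{\Phi_\infty}-1\ge(1-o(1))\frac p{k-p}\qquad\big(p+p^{3/4}\le k\le p^2/\log^4p\big).\tag{3}$$

Since $b_i=0$, the learners that realize this table are well specified and do not depend on $m$. The first two tables use approximation error of order $1/m$.

## 5 DISCUSSION

For regular least-squares learners, the worst-case benefit of a nonparametric perturbation law is governed by the number of features. Two atoms optimize the population risk. With estimation error included, $p+2$ atoms are needed for any uniform guarantee, and $p(p+1)/2+2$ are needed to avoid all loss.

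Two ranges remain incompletely resolved. We do not determine the order of $\Gamma$ for $p+2\le k<p+p^{3/4}$. For $p^2/\log^4p<k<k_\star$, we obtain the order of the excess but not its constant. In addition, the lower bounds use features designed for the data distribution, and their regularity constants may be large. They make no prediction about a particular trained neural network.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. It has not been independently verified.

## REPRODUCIBILITY STATEMENT

No claim relies on numerical computation. Section 4 and the appendices contain all proofs.

## A REDUCTION TO FINITE DESIGNS

Here we establish Proposition 3.1 and Theorem 3.2. We use Richter's theorem (Richter, 1957): given a probability measure and finitely many integrable real functions, some finitely supported probability measure gives those functions the same integrals.

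### A.1 Population risk

*Proof of Proposition 3.1.* Fix $G$ and $s$ with finite risk. Apply Richter's theorem to $\lambda$ and $\mathbb E_\lambda[\varpi\|s-S^\star\|^2]$, on the set where the latter is finite. On the resulting finite support, minimizing the risk of $s$ over mean-one laws is a linear program with two equality constraints. It has an optimal solution with at most two nonzero weights. Taking infima over $G$ and $s$ proves one inequality, and the other follows from $\mathcal G_2\subset\mathcal G$. □

### A.2 Uniform risk expansion

Put $\Psi_m(G)=m\mathcal E(G)+\operatorname{tr}(\Sigma_G^{-1}V_G)$.

**Lemma A.1.** *For fixed $p$ and $L$, uniformly over $L$-regular learners and $G\in\mathcal G$,*

$$m\,\mathfrak R_m(G)=\big(1+O(m^{-1/2})\big)\Psi_m(G).$$

*Proof.* The population minimizer $\Theta_G=\mathbb E[\varpi(Y-s_0)\phi^\top]\Sigma_G^{-1}$ is uniformly bounded. Put $D=s_{\Theta_G}-S^\star$ and $R=\xi-D$. Both have uniformly bounded sixteenth moments, and $\mathbb E[\varpi R\phi^\top]=0$. Define

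$$U=\frac1m\sum_i\varpi_iR_i\phi_i^\top,\qquad H=\frac1m\sum_i\varpi_i\phi_i\phi_i^\top+\frac Im.$$

The normal equation gives $\widehat\Theta-\Theta_G=(U-\Theta_G/m)H^{-1}$. Expanding even moments of independent centered sums shows that $\|U\|_{L^4}$ and $\|H-\Sigma_G\|_{L^8}$ are $O(m^{-1/2})$.

By the moment bound, there is a uniform constant $r$ with $\mathbb E[\varpi\phi\phi^\top\mathbf 1\{\|\phi\|\le r\}]\succeq I/(2L)$. Hoeffding's inequality for the truncated entries gives $H\succeq I/(4L)$ outside an event of probability $O(e^{-cm})$. Since $\|H^{-1}\|\le m$ always, $\|H^{-1}\|_{L^8}=O(1)$. Hölder's inequality now yields

$$\|H^{-1}-\Sigma_G^{-1}\|_{L^4}=O(m^{-1/2}),\qquad \|\widehat\Theta-\Theta_G-U\Sigma_G^{-1}\|_{L^2}=O(m^{-1}).$$

By orthogonality of the population projection,

$$\begin{aligned}m\mathfrak R_m(G)&=m\mathcal E(G)+m\,\mathbb E\|(\widehat\Theta-\Theta_G)\Sigma_G^{1/2}\|_F^2\\&=m\mathcal E(G)+\mathbb E\big[\varpi^2\|R\|^2\phi^\top\Sigma_G^{-1}\phi\big]+O(m^{-1/2}).\end{aligned}$$

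Because $\mathbb E[\xi\mid\mathsf Z]=0$, we may replace $\|R\|^2$ by $\|\xi\|^2+\|D\|^2$. The first part contributes $\operatorname{tr}(\Sigma_G^{-1}V_G)$, which is bounded away from zero. The second contributes $O(\mathcal E(G)^{1/2})$ by Cauchy–Schwarz. Finally, $\mathcal E(G)^{1/2}\le m^{-1/2}(m\mathcal E(G)+1)$. □

### A.3 Realization by score learners

**Lemma A.2.** *Let $P_0$ be compactly supported and not a point mass. Let $A_\lambda\succ0$, $B_\lambda\succ0$ and $b_\lambda\ge0$ be continuous on $\mathcal S$. There are constants $c,L>0$ such that, for every $m$, some $L$-regular learner satisfies*

$$\Psi_m(G)=c\Big(\int b_\lambda\,dG+\operatorname{tr}\Big[\Big(\int A_\lambda\,dG\Big)^{-1}\int B_\lambda\,dG\Big]\Big)\qquad\text{for all }G\in\mathcal G.\tag{4}$$

*Proof.* Define

$$\kappa(x,t,\lambda)=\varpi\,\mathbb E\big[\|\xi\|^2\mid\mathsf Z=(x,t,\lambda)\big]=\frac{\varpi a_t^2}{\lambda^2v_t^2}\operatorname{tr}\operatorname{Cov}\big(X_0\mid\mathsf Z=(x,t,\lambda)\big),$$

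so that $V_\lambda=\mathbb E_\lambda[\varpi\kappa\phi\phi^\top]$. The function $\kappa$ is continuous. It is positive because the posterior of $X_0$ is equivalent to $P_0$. Hence $\kappa>\beta$ on the unit ball in $x$, for some $\beta>0$ and all $(t,\lambda)$.

We next show that, for every $\alpha>0$, there is a ball on which $\kappa<\alpha$ for all $(t,\lambda)$. Let $x^\circ$ have maximal norm in the support of $P_0$. On that support,

$$\varphi(y):=\langle x^\circ,x^\circ-y\rangle\ge\tfrac12\|x^\circ-y\|^2.$$

For $\|x-rx^\circ\|\le1$, the posterior density relative to $P_0$ is proportional to $\exp\{-ra_t\varphi(y)/(\lambda v_t)\}$ times a factor bounded above and below uniformly in $(r,x,t,\lambda)$. For each $\varepsilon>0$, the posterior mass of $\{\varphi\ge2\varepsilon\}$ is therefore at most $C'e^{-c'r\varepsilon}/P_0(\varphi<\varepsilon)$. The denominator is positive, so the posterior variance tends to zero uniformly as $r\to\infty$.

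Choose $c>0$ with $cB_\lambda\preceq\beta A_\lambda$ for all $\lambda$. Then choose $0<\alpha<\beta$ with $\alpha A_\lambda\preceq cB_\lambda$ for all $\lambda$. In each of the two balls, take $2p+1$ nonzero continuous bumps with disjoint supports. Multiply each bump $u$ by a continuous function of $\lambda$ so that $\mathbb E_\lambda[\varpi u^2]=1$.

Combine one bump from each ball as $\sqrt{\vartheta}\,u+\sqrt{1-\vartheta}\,u'$. A continuous choice of $\vartheta(\lambda)\in[0,1]$ makes its $\varpi\kappa$-weighted second moment equal to any prescribed constant in $[\alpha,\beta]$. We thus obtain bounded $\mathbb R^p$-valued functions $f,f'$ and a bounded scalar function $\chi$, whose $2p+1$ coordinates have disjoint supports, such that

$$\mathbb E_\lambda[\varpi ff^\top]=\mathbb E_\lambda[\varpi f'f'^\top]=I,\quad \mathbb E_\lambda[\varpi\chi^2]=1,\quad \mathbb E_\lambda[\varpi\kappa ff^\top]=\alpha I,\quad \mathbb E_\lambda[\varpi\kappa f'f'^\top]=\beta I.$$

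Set

$$\phi=\Big(\frac{\beta A_\lambda-cB_\lambda}{\beta-\alpha}\Big)^{1/2}f+\Big(\frac{cB_\lambda-\alpha A_\lambda}{\beta-\alpha}\Big)^{1/2}f',\qquad s_0=S^\star+\sqrt{\frac{cb_\lambda}{m}}\,\chi\,\mathbf e_1.$$

Then $\Sigma_\lambda=A_\lambda$ and $V_\lambda=cB_\lambda$. Since $\chi\phi=0$, we also have $m\mathcal E(G)=c\int b_\lambda\,dG$. This proves (4). Regularity is uniform in $m$, because $\phi$ and $\chi$ are bounded and $\mathbb E_\lambda\|S^\star\|^{16}\le\mathbb E_\lambda\|Y\|^{16}$. □

### A.4 Proof of the equivalence

*Proof of Theorem 3.2.* By Lemma A.1, we may replace $\mathfrak R_m$ by $\Psi_m$ in the definition of $\Gamma$.

For the upper bound, fix a learner, $m$ and $G$. Put $b_\lambda=m\,\mathbb E_\lambda[\varpi\|s_{\Theta_G}-S^\star\|^2]$. Richter's theorem, applied to $(\lambda,\Sigma_\lambda,V_\lambda,b_\lambda)$, gives a table with $\Phi_\infty\le\Psi_m(G)$. Every feasible $w$ defines a law $G_w$ with $\Psi_m(G_w)\le\Phi(w)$, because $\Theta_G$ is a candidate in the definition of $\mathcal E(G_w)$. Hence

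$$\inf_{\mathcal G_k}\Psi_m\le(\Phi_k/\Phi_\infty)\,\Psi_m(G).$$

For the lower bound, fix a table. Extend its entries to $\mathcal S$ by linear interpolation, keeping them constant beyond the extreme scales. Add $\nu\operatorname{dist}(\lambda,\{\lambda_i\})I$ to $B_\lambda$, and let $\Phi^\nu(G)$ be the resulting expression in the outer parentheses of (4). Then $\inf_{\mathcal G}\Phi^\nu\le\Phi_\infty$, and

$$\Phi^\nu(G)\ge\Phi^0(G)+c'\nu\int\operatorname{dist}(\lambda,\{\lambda_i\})\,dG$$

with $c'>0$ independent of $\nu$.

The set $\mathcal G_k$ is weakly compact, and $\Phi^0$ is continuous. If $\nu\to\infty$ and $\Phi^\nu(G_\nu)$ stays bounded with $G_\nu\in\mathcal G_k$, every limit point is supported on the scales of the table. Thus $\liminf_\nu\inf_{\mathcal G_k}\Phi^\nu\ge\Phi_k$. Applying Lemma A.2 for each $\nu$ gives $\Gamma(p,k)\ge\Phi_k/\Phi_\infty$. □

### A.5 Learners without an offset

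Let $\Gamma^0_\mu$ be the price of truncation when $X_0$ is uniform on $\{-\mu,\mu\}$ and learners must have zero offset.

**Proposition A.3.** $\liminf_{\mu\to\infty}\Gamma^0_\mu(p+1,k)\ge\Gamma(p,k)$.

*Proof.* Fix a table and $\nu$. For these data,

$$\kappa=\frac{\varpi a_t^2\mu^2}{\lambda^2v_t^2}\operatorname{sech}^2\Big(\frac{a_t\mu x}{\lambda v_t}\Big).$$

In Lemma A.2, use even bumps and replace the unit ball by $\{|x|\le1/\mu\}$. We may then take $\beta$, and hence $c$, proportional to $\mu^2$. Use the features $(s_0,\phi)$ with zero offset. Since $S^\star$ is odd and $\chi\phi=0$, the new matrices $\Sigma_\lambda$ and $V_\lambda$ are block diagonal. For fixed $\mu$, these learners are uniformly regular for large $m$.

Put $x_G=\mathbb E_G[\varpi(S^\star)^2]$ and $y_G=c\int b_\lambda\,dG/m$. Since $\chi$ is even, the approximation error is $x_Gy_G/(x_G+y_G)$. Therefore, uniformly in $G$,

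$$\Psi_m(G)\longrightarrow c\,\Phi^\nu(G)+\mathbb E_G[\varpi^2\xi^2(S^\star)^2]/x_G.$$

The last numerator is bounded uniformly in $\mu$, because $Y$ has a bounded fourth moment. The denoiser $\mu\operatorname{sign}(x)$ shows that $\mathbb E_\lambda\xi^2\to0$ uniformly as $\mu\to\infty$, so $x_G$ stays bounded away from zero. The last term is thus $O(1)$, while $c\to\infty$. Let $\mu\to\infty$, then $\nu\to\infty$, and take the supremum over tables. □

## B DELETING ATOMS

Fix a table throughout this appendix.

### B.1 Lossless deletion

Take a minimizer of $\Phi$ with smallest support. If it has more than $k_\star$ atoms, their vectors $(A_i,\lambda_i,1)\in\mathbb R^{k_\star}$ are linearly dependent. Moving the weights along a dependence preserves $A(w)$ and both constraints. Along this line $\Phi$ is affine, and hence constant by optimality. Moving until a weight vanishes contradicts minimality of the support. Therefore

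$$\Phi_{k_\star}=\Phi_\infty.\tag{5}$$

### B.2 Normalization

Let $q=p+1$, $\widetilde A_i=\operatorname{diag}(A_i,1)$ and $\widetilde B_i=\operatorname{diag}(B_i,b_i)$. For probability vectors,

$$\Phi(w)=\operatorname{tr}\big[\widetilde A(w)^{-1}\widetilde B(w)\big].$$

The right side is invariant under rescaling $w$. We may therefore work with nonzero vectors $w\ge0$ subject only to $\sum_iw_i(\lambda_i-1)=0$.

To compare $\Phi_{n-1}$ with a finite $\Phi_n$, let $w$ attain $\Phi_n$. We may assume that it has exactly $n$ positive entries, since otherwise $\Phi_{n-1}=\Phi_n$. On its support, define

$$W=\widetilde A(w)^{-1/2},\qquad P_i=w_iW\widetilde A_iW,\qquad Q_i=w_iW\widetilde B_iW,\qquad c_i=w_i(\lambda_i-1).$$

Then $\sum_iP_i=I_q$ and $\sum_ic_i=0$. The matrix $Q=\sum_iQ_i$ has trace $\Phi_n$.

### B.3 A second-order deletion inequality

**Lemma B.1.** *Let $\sigma\ge1$ and $r=p+1+2\sigma$. If $n>r$, then*

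$$\Phi_{n-1}\le\Big(1+\frac{(1+1/\sigma)\,r}{n(n-r)}\Big)\Phi_n.$$

*Proof.* For $h\in[0,1]^n$ with $\sum_ih_ic_i=0$, put $D=\sum_ih_iP_i$ and $E=\sum_ih_iQ_i$. The weights $w_i(1-\varepsilon h_i)$ satisfy the constraint and have value

$$\operatorname{tr}\big[(I-\varepsilon D)^{-1}(Q-\varepsilon E)\big].$$

They are positive for small $\varepsilon$ of either sign, so optimality gives $\operatorname{tr}(DQ)=\operatorname{tr}E$.

Suppose that $\|D\|<1$ and that some $h_j=1$. Take $\varepsilon=1$. Using $(I-D)^{-1}=I+D+D^2(I-D)^{-1}$ and $\operatorname{tr}[(I-D)^{-1}E]\ge\operatorname{tr}E$, we obtain

$$\Phi_{n-1}-\Phi_n\le\frac{\operatorname{tr}(D^2Q)}{1-\|D\|}.\tag{6}$$

We now choose one such $h$ for each atom. Put $\gamma_j=2|c_j|/\sum_i|c_i|$, with $\gamma_j=0$ when $c_j=0$, and put $\bar P_j=\sum_{i:\,c_ic_j<0}P_i$. Then

$$0\le\gamma_j\le1,\qquad\sum_j\gamma_j\le2,\qquad\sum_j\gamma_j\bar P_j\preceq I.$$

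Set $h_j=1$, set $h_i=\gamma_j$ whenever $c_ic_j<0$, and set all other entries to zero. This deletes atom $j$ and restores the mean by shrinking the atoms on the opposite side of $1$. It gives $D=P_j+\gamma_j\bar P_j$. Define

$$x_j=\operatorname{tr}P_j+\sigma\gamma_j,\qquad y_j=\operatorname{tr}(P_jQ)+\frac{\gamma_j}{\sigma}\operatorname{tr}(\bar P_jQ).$$

We have $\|D\|\le x_j$. Since $P_j^2\preceq(\operatorname{tr}P_j)P_j$ and $\bar P_j^2\preceq\bar P_j$, the triangle and Cauchy–Schwarz inequalities give

$$\operatorname{tr}(D^2Q)=\|DQ^{1/2}\|_F^2\le\Big(\sqrt{\operatorname{tr}P_j\operatorname{tr}(P_jQ)}+\gamma_j\sqrt{\operatorname{tr}(\bar P_jQ)}\Big)^2\le x_jy_j.$$

Moreover, $\sum_jx_j\le r<n$ and $\sum_jy_j\le(1+1/\sigma)\Phi_n$. In particular, some $x_j$ is less than one, so $\Phi_{n-1}$ is finite. For every $j$,

$$(\Phi_{n-1}-\Phi_n)(1/x_j-1)\le y_j.$$

This follows from (6) when $x_j<1$ and is trivial otherwise. Sum over $j$ and use $\sum_j1/x_j\ge n^2/r$. □

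### B.4 Deletion near the first threshold

**Lemma B.2.** *If $n\ge p+3$, then $\Phi_{n-1}\le6\Phi_n$.*

*Proof.* First suppose that some $c_i$ is nonzero. For each sign of $c_i$, choose an *anchor* that minimizes $\operatorname{tr}Q_i/|c_i|$ among the atoms of that sign. Put

$$\bar Q=Q+\Phi_n\sum_{\text{anchors }a}\frac{Q_a}{\operatorname{tr}Q_a},\qquad\text{so that }\operatorname{tr}\bar Q=3\Phi_n.$$

Partition the support into $n-1$ blocks: the pair of anchors and the remaining singletons. Each block gives a deletion that preserves the constraint.

- For a singleton $j$, delete $j$. If $c_j\ne0$, multiply the weight of the anchor $a$ of the same sign by $1+c_j/c_a$. The choice of anchor gives $c_j/c_a\le\operatorname{tr}Q_j/\operatorname{tr}Q_a\le\Phi_n/\operatorname{tr}Q_a$.
- For the pair, decrease both weights while preserving the constraint, until one vanishes.

If all $c_i$ vanish, use the $n$ singletons and $\bar Q=Q$ instead.

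For a block $J$, put $P_J=\sum_{i\in J}P_i$ and $\ell_J=\operatorname{tr}P_J$. After its deletion, the reweighted sum of the $P_i$ is at least $I-P_J$, and that of the $Q_i$ is at most $\bar Q$. If $\ell_J<1$, the new value is therefore at most

$$\operatorname{tr}\big[(I-P_J)^{-1}\bar Q\big]\le\operatorname{tr}\bar Q+\frac{\operatorname{tr}(P_J\bar Q)}{1-\ell_J}.$$

Now $\sum_J(1-\ell_J)_+\ge n-1-q\ge1$ and $\sum_J\operatorname{tr}(P_J\bar Q)=\operatorname{tr}\bar Q$. Hence some block with $\ell_J<1$ makes the last fraction at most $\operatorname{tr}\bar Q$. Its value is at most $2\operatorname{tr}\bar Q\le6\Phi_n$. □

### B.5 Accumulated loss

Let $u=n-p\ge3$. If $u\ge36$, apply Lemma B.1 with $\sigma=\min(u,p)^{1/2}$. Then $r\le p+3\sigma$ and $n-r\ge u-3\sigma\ge u/2$, so

$$\frac{(1+1/\sigma)r}{n(n-r)}\le\frac p{nu}\Big(1+\frac1\sigma\Big)\Big(1+\frac3\sigma\Big)\Big(1+\frac6\sigma\Big)\le\frac p{nu}\Big(1+\frac{55}{\sigma}\Big).$$

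If $3\le u<36$, then $p/(nu)$ is bounded below by a universal constant, and Lemma B.2 applies. In both cases, for a universal $C$,

$$\log\frac{\Phi_{n-1}}{\Phi_n}\le\frac p{nu}\big(1+Cp^{-1/2}+Cu^{-1/2}\big).\tag{7}$$

Let $p+2\le k\le k_\star$ and $z=z(p,k)$. Then

$$\sum_{n=k+1}^{k_\star}\frac p{n(n-p)}\le\int_k^{k_\star}\frac{p\,dx}{x(x-p)}=\log(1+z).$$

Summing (7) and using (5) gives

$$\Phi_k/\Phi_\infty\le(1+z)^{1+Cp^{-1/2}+C(k-p)^{-1/2}}.\tag{8}$$

Alternatively, the last terms of (7) sum to at most $C\sum_uu^{-3/2}$. Also $p^{-1/2}\log(1+z)$ is bounded, because $z\le p$. Thus, for a universal $C'$,

$$\Phi_k/\Phi_\infty\le C'(1+z).\tag{9}$$

## C THE COMPLETE-GRAPH CONSTRUCTION

This appendix establishes (2). The complete graph is also the test case in the spectral lower bounds of Batson et al. (2012) and Nikolov et al. (2019). Let $\psi(x)=(x-1)^2/x$, and define the $q\times q$ matrices

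$$M=p\sum_{ab}w_{ab}(\mathbf e_a-\mathbf e_b)(\mathbf e_a-\mathbf e_b)^\top,\qquad\Pi=I-\mathbf 1\mathbf 1^\top/q.$$

On $\mathbf 1^\perp$ we have $A(w)=(I+M)/2$. Hence

$$\Phi(w)-2p=\operatorname{tr}\psi(A(w))=\tfrac12\operatorname{tr}\big[(M-\Pi)(I+M)^{-1}(M-\Pi)\big].$$

Giving weight $1/(pq)$ to each edge and $1/4$ to each extra atom is feasible and yields $M=\Pi$. Thus $\Phi_\infty=2p$. Now let $w$ be feasible with at most $k$ atoms.

Suppose first that $w$ omits an extra atom. The mean constraint limits the other extra atom to weight $1/5$. The edges then carry weight at least $4/5$, so $\operatorname{tr}A(w)\ge1.3p$. Jensen's inequality gives

$$\Phi(w)-2p\ge p\,\psi(1.3)\ge p/15.$$

Otherwise $w$ uses at most $k-2$ edges. Let $n_a$ be the number of neighbors of vertex $a$. Column $a$ of $M-\Pi$ sums to zero, and its $p-n_a$ entries at non-neighbors equal $1/q$. Cauchy–Schwarz on the other $n_a+1$ entries gives

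$$\|(M-\Pi)\mathbf e_a\|^2\ge\frac{p-n_a}{q^2}+\frac{(p-n_a)^2}{q^2(n_a+1)}=\frac1{n_a+1}-\frac1q.$$

Consequently,

$$\frac{\|(M-\Pi)\mathbf e_a\|^2}{1+2M_{aa}}\ge\frac15\Big(\frac1{n_a+1}-\frac1q\Big).$$

This is immediate if $M_{aa}\le2$. If $M_{aa}>2$, the diagonal entry alone contributes at least $(M_{aa}-1)^2/(1+2M_{aa})\ge1/5$.

Every weighted Laplacian satisfies $M\preceq2\operatorname{diag}(M)$. Since $\sum_a(n_a+1)\le2k-4+q\le3k$, we conclude that

$$\Phi(w)-2p\ge\frac1{10}\Big(\frac{q^2}{2k-4+q}-1\Big)=\frac{k_\star-k}{5(2k-4+q)}\ge\frac{k_\star-k}{15k}.$$

The final bound also holds in the first case, because $k_\star-k\le pk$. Dividing by $2p$ and using $k_\star\ge p^2/2$ proves (2). □

## D THE RANDOM CONSTRUCTION

This appendix establishes (3). Write $u=k-p$ and $\varepsilon=\log^{-1/4}p$, so that $\eta=\varepsilon(u/k)^2$. All asymptotics are uniform over the range in (3). We use three standard facts.

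- An $\ell$-Lipschitz function of a standard Gaussian vector has variance at most $\ell^2$. Each one-sided deviation of $\ell t$ from its mean has probability at most $e^{-t^2/2}$ (Boucheron et al., 2013).
- The vector of ordered singular values is $1$-Lipschitz from the Frobenius norm to the Euclidean norm (Mirsky, 1960).
- For $N\ge p$, all singular values of a $p\times N$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001).

The quantity $(k/u)^2\sqrt u/p$ is at most $4p^{-1/8}$ when $u\le p$, and at most $4/\log^2p$ when $u\ge p$. Therefore

$$\eta^{-1}\log^{3/2}p=o(p/\sqrt u),\qquad p^2/u\ge\log^4p.\tag{10}$$

For a matrix $X$ with $p$ rows and at least $p$ columns, define

$$f(X)=\big[\operatorname{tr}\psi\big((1-\eta)XX^\top+\eta I\big)\big]^{1/2}.$$

This is the Euclidean norm of the vector with entries $y_j-1/y_j$, where $y_j=((1-\eta)\sigma_j(X)^2+\eta)^{1/2}$. Each entry is a $(2/\eta)$-Lipschitz function of $\sigma_j(X)$, so $f$ is $(2/\eta)$-Lipschitz. Let $F(w)$ be its value at the matrix with columns $\sqrt{w_i}\,\mathbf g_i$. Then $F(w)^2=\operatorname{tr}\psi(A(w))$.

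### D.1 A fixed support with equal weights

Let $A=\eta I+\frac{1-\eta}{k}\sum_{i=1}^k\mathbf g_i\mathbf g_i^\top$ and $H_0^2=\mathbb E\operatorname{tr}\psi(A)$.

**Lemma D.1.** $H_0^2\ge(1-o(1))\,p^2/u$.

*Proof.* We use the leave-one-out calculation familiar from the Marchenko–Pastur law. Put $\zeta=\mathbb E\operatorname{tr}A^{-1}$. Since $\mathbb E\operatorname{tr}A=p$, we have $H_0^2=\zeta-p$. Let $A_{-i}$ omit the $i$th summand, and put $y_i=\frac{1-\eta}k\mathbf g_i^\top A_{-i}^{-1}\mathbf g_i$. The Sherman–Morrison formula gives

$$p-\eta\operatorname{tr}A^{-1}=\sum_{i=1}^k\frac{y_i}{1+y_i}.$$

The matrix $A_{-i}^{-1}-A^{-1}$ is positive semidefinite, has rank at most one, and has norm at most $1/\eta$. Hence $k\,\mathbb Ey_i\le(1-\eta)\zeta+1/\eta$.

With $x=p-\eta\zeta\in[0,p]$, Jensen's inequality gives $k\,\mathbb Ey_i\ge kx/(k-x)=x+x^2/(k-x)$. Combining the two bounds,

$$\zeta-p\ge\frac{(p-\eta\zeta)^2}{u+\eta\zeta}-\frac1\eta.$$

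If $\zeta\ge pk/u$, then $\zeta-p\ge p^2/u$ directly. Otherwise $\eta\zeta\le\varepsilon pu/k\le\varepsilon\min(p,u)$, and the last display together with (10) proves the claim. □

### D.2 All supports and all weights

**Lemma D.2.** *With probability tending to one, every probability vector $w$ with at most $k$ nonzero entries satisfies*

$$F(w)\ge H_0-C\eta^{-1}\log^{3/2}p.$$

*Proof.* Gaussian concentration and a union bound give, with probability tending to one,

$$\max_i\big|\,\|\mathbf g_i\|^2/p-1\big|\le C\sqrt{\log p/p}.\tag{11}$$

Round the nonzero weights up or down to multiples of $p^{-4}$, preserving their sum. On (11), this changes the matrix with columns $\sqrt{w_i}\,\mathbf g_i$ by at most $(2pk\,p^{-4})^{1/2}\le1$ in Frobenius norm. Thus $F$ changes by at most $2/\eta$, and it suffices to treat rounded vectors.

Encode a rounded vector as a list $(i_1,\omega_1),\dots,(i_k,\omega_k)$ of distinct indices and nonincreasing weights, allowing zero weights. Then $\omega_l\le1/l$. Call an initial segment of such a list a *prefix*. There are at most $p^{8j}$ prefixes of length $j$.

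For a prefix $\pi$ of length $j$, form a $p\times k$ matrix $X_\pi$ whose first columns are $\sqrt{\omega_l}\,\mathbf g_{i_l}$, $l\le j$. Its other $k-j$ columns are fresh standard Gaussian vectors, each multiplied by the square root of an equal share of the remaining weight. Define

$$H(\pi)=\big(\mathbb E_{\rm fresh}\,f(X_\pi)^2\big)^{1/2}.$$

The empty prefix has value $H_0$, and a complete list has value $F(w)$.

Fix a prefix $\pi'$ of length $j'$ extending $\pi$, with $j<j'\le2j+1$. Condition on $\mathbf g_{i_1},\dots,\mathbf g_{i_j}$. The function $\operatorname{tr}\psi(A)=\operatorname{tr}A+\operatorname{tr}A^{-1}-2p$ is convex in $A$. The conditional expectation of $f^2$ is therefore a convex, symmetric function of the last $k-j$ weights. For a given total, it is smallest when those weights are equal. Hence

$$\mathbb E\big[H(\pi')^2\mid\mathbf g_{i_1},\dots,\mathbf g_{i_j}\big]\ge H(\pi)^2.$$

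The newly revealed weights are at most $1/(j+1)$. By Minkowski's inequality, $H(\pi')$ is thus $\ell$-Lipschitz in $(\mathbf g_{i_{j+1}},\dots,\mathbf g_{i_{j'}})$, with $\ell=2/(\eta\sqrt{j+1})$. The variance bound shows that its conditional mean is at least $H(\pi)-\ell$. Concentration then gives

$$\mathbb P\Big(H(\pi')<H(\pi)-\ell\big(1+\sqrt{18j'\log p}\big)\Big)\le p^{-9j'}.$$

Since $j'\le2(j+1)$, the decrement is at most $2\eta^{-1}(1+6\sqrt{\log p})$.

Apply this bound to all prefixes at the successive lengths $0,1,3,7,\dots$, stopping at $k$. The total failure probability is at most $\sum_{j'\ge1}p^{-j'}=o(1)$. Each complete list is reached in $O(\log p)$ steps, and summing the decrements proves the lemma. □

### D.3 The risk ratio

Write $\operatorname{tr}A(w)=p(1+\theta)$. For the random table,

$$\Phi(w)=\frac{\operatorname{tr}A(w)\,\operatorname{tr}A(w)^{-1}}p=p(1-\theta^2)+(1+\theta)F(w)^2.$$

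On (11), $|\theta|\le C\sqrt{\log p/p}$ for every $w$. Lemmas D.1 and D.2, together with (10), give

$$\Phi_k\ge p+(1-o(1))\,p^2/u.$$

The uniform vector on all $p^3$ scales is feasible. With probability tending to one, it satisfies $\|A(w)-I\|\le C/p$, so $F(w)^2=O(1/p)$ and $\Phi_\infty\le p+1$. Since $p^2/u\to\infty$, taking the ratio proves (3). □

## E PROOFS OF THE MAIN BOUNDS

We pass between tables and $\Gamma$ using Theorem 3.2.

*Proof of Theorem 3.3.* Equation (1) gives $\Gamma=\infty$ for $k\le p+1$, and (5) gives $\Gamma=1$ for $k\ge k_\star$. For $p+2\le k<k_\star$, equations (2) and (9) give $1<\Gamma<\infty$. □

*Proof of Theorem 3.4.* Part 1 follows from (8) when $z\le1$ and from (9) when $z>1$.

For part 3, the lower bound is (3). In this range the exponent in (8) is $1+O(p^{-3/8})$. Since $z\le p$ and $(1+z)\log(1+z)\le z(1+\log(1+z))$,

$$\Gamma(p,k)-1\le z\big(1+O(p^{-3/8}\log p)\big)\le(1+o(1))\frac p{k-p}.$$

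For part 2, equation (2) reads $\Gamma-1\ge\frac{k-p}{60k}\,z$, which is at least $z/120$ when $k\ge2p$. When $p+p^{3/4}\le k<2p$, equation (3) gives $\Gamma-1\ge z/2$ for all $p$ above a universal constant $p_0$. For $p\le p_0$ and $p+2\le k<2p$, equation (2) gives $\Gamma-1\ge z/(60p_0)$. □
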